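# A short proof of consistency for nearest neighbor estimates of Kaniadakis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic unbiasedness and consistency of the bias-corrected $k^{th}$ nearest neighbor estimator of the Kaniadakis entropy of order $\alpha$, for fixed $k$ and a density on $\mathbb R^p$ with finite entropy. The method uses one covering of space by cones to control both the mean and the variance. For $0<|\alpha|<1/2$, the estimator is consistent in mean square if and only if $E\|X\|^{2|\alpha|p}<\infty$ and, when $k=1$, also $E\|X_1-X_2\|^{-2|\alpha|p}<\infty$. For $0<|\alpha|<1$, it is asymptotically unbiased and consistent in $L^1$ if $X$ has a finite moment of some order greater than $|\alpha|p/(1-|\alpha|)$. These results correct the main theorem of Dănilă-Cernat (2022), which is false as printed.

**Keywords:** *Kaniadakis entropy, nearest neighbor, consistency, cone lemma, Efron–Stein inequality.*

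## 1 INTRODUCTION

The ball that reaches from an observation to its $k^{th}$ nearest neighbor is small where the density is large. Averaging a function of the volumes of these balls gives an estimate of entropy, even when $k$ stays fixed. Kozachenko and Leonenko [10] introduced this method in 1987 for Shannon entropy and $k=1$, and Singh et al. [14] treated general $k$ in 2003.

In 2008, Leonenko, Pronzato and Savani [11] estimated the integrals $\int f^q$ in the same way. Penrose and Yukich [13] showed that a tail condition is needed when $q<1$, and proved convergence in $L^1$ and $L^2$ under sufficient conditions. For Shannon entropy, Bulinski and Dimitrov [3] obtained $L^2$-consistency under conditions on maximal functions, and Devroye and Györfi [6] characterized $L^1$-consistency by a logarithmic moment.

In 2022, Dănilă-Cernat [5] considered the entropy of Kaniadakis [9]. Her main result (Theorems 4.1 and 6.2) asserts asymptotic unbiasedness and vanishing variance when $0<|\alpha|<1/2$, $k>2|\alpha|$ and $Ef(X)^{-2\alpha}<\infty$. In 2026, Çadırcı and Zografos [4] combined two estimators from [11] into an estimator of this entropy, and stated rates of convergence for bounded smooth densities.

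Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^p$ with density $f$ and law $\mu$. Throughout, $a=|\alpha|\in(0,1)$ and $I_q=\int f^q$. The Kaniadakis logarithm and entropy are

$$\ln^K_\alpha t=\frac{t^\alpha-t^{-\alpha}}{2\alpha},\qquad HK_\alpha(f)=-E\ln_\alpha^K f(X)=\frac{I_{1-a}-I_{1+a}}{2a}.$$

As in [5], the entropy is always assumed finite. Since $\min(f^{1-a},f^{1+a})\le f$, this means that $I_{1-a}$ and $I_{1+a}$ are both finite.

The theorem of [5] cannot be proved as printed. Its estimator involves the unknown $f$ and has the wrong limit, and its hypotheses do not ensure that the mean exists (Section 6). We therefore prove it for the correctly normalized estimator, that of [4]. In the range $0<a<1/2$ of [5], Theorem 5.1 gives mean-square consistency for **every density for which the estimator has a finite second moment**. No hypothesis on $Ef(X)^{-2\alpha}$ is needed.

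The closest complete proof that we know is obtained by combining Theorems 2.2 and 2.3 of [13]. For mean-square convergence it requires a bounded density and a moment of order greater than $2ap/(1-2a)$. It rests on the general weak law for stabilizing functionals [12], proved by coupling with Poisson processes, and on subadditivity and growth bounds over dyadic shells. The proof below needs none of this machinery, and no limit law for pairs of distances. Apart from elementary probability, it uses only Lebesgue's differentiation theorem and the Efron–Stein inequality.

The ingredients are known. The cone argument is due to Stone [15]; for its form for measures, see [7, Lemma 11.1]. Separating the probability of a neighbor ball from its average density follows [1, Chapter 7] and [6]. Evans [8] applied the Efron–Stein inequality to nearest neighbor statistics, and Hölder's inequality is used for the tails in [13]. The simplification comes from two observations. First, the cone lemma gives uniform integrability directly, for both signs of the exponent. Second, the variance vanishes as soon as the second moment of one summand is $o(n)$, for which crude bounds suffice.

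Section 2 constructs the estimator. Section 3 treats the mean and Section 4 the variance. Consistency is deduced in Section 5, and Section 6 returns to the statements of [5].

## 2 Construction of the estimator and of the balls of given probability

Fix $k\ge1$ and let $n>k$. Let $R_{i,k,n}$ be the distance from $X_i$ to its $k^{th}$ nearest neighbor among the other points of $X_1,\dots,X_n$. Ties have probability zero. With $\omega_p$ the volume of the unit ball, put

$$V_{i,k}=\omega_pR_{i,k,n}^p,\qquad S_n(\beta)=\frac1n\sum_{i=1}^n(nV_{i,k})^\beta .$$

The estimator, which differs from that of [4] only by using $n$ in place of $n-1$, is

$$\widehat{HK}^{(n)}_\alpha=\frac{\Gamma(k)}{2a}\left[\frac{S_n(a)}{\Gamma(k+a)}-\frac{S_n(-a)}{\Gamma(k-a)}\right].$$

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Proposition 2.1**

There is a constant $\gamma=\gamma(p)$ such that, for every finite Borel measure $m$, every $y\in\mathbb R^p$ and every $u>0$,

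$$m\{x:\ m(B(x,\|x-y\|))\le u\}\le\gamma u .$$

**Proof**

Call this set $L$. Cover $\mathbb R^p$ by $\gamma$ closed cones with vertex $y$ and angular diameter at most $\pi/3$. If $x,z$ lie in one such cone $K$ and $\|z-y\|\le\|x-y\|$, the law of cosines gives $\|z-x\|\le\|x-y\|$. For $x\in L\cap K$, the set $K\cap B(y,\|x-y\|)$ is thus contained in $B(x,\|x-y\|)$ and has measure at most $u$. These sets increase with $\|x-y\|$ and cover $L\cap K$. Hence $m(L\cap K)\le u$, and we sum over the cones. ∎

For $0<u<1$, let $r_u(x)$ be the least $r$ with $\mu(B(x,r))=u$. It exists and is measurable in $(u,x)$, because $\mu(B(x,r))$ is continuous in $(x,r)$. Define the ball of probability $u$ around $X$, and the average of $f$ on it, by

$$B_u=B(X,r_u(X)),\qquad D_u=\frac{u}{\operatorname{vol}(B_u)} .$$

**Proposition 2.2**

(i) Almost surely, $D_u\to f(X)>0$ as $u\to0$.

(ii) For every Borel function $g\ge0$ and every $u$, we have $E\left[\frac1u\int_{B_u}g\right]\le\gamma\int g$.

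(iii) $V_{1,k}$ has the law of $U/D_U$, where $U\sim\mathrm{Beta}(k,n-k)$ is independent of $X$.

**Proof**

(i) Almost surely, $X$ is a Lebesgue point of $f$ and $f(X)>0$. Every ball of positive radius around such a point has positive probability. Hence $r_u(X)\to0$ and $D_u\to f(X)$.

(ii) If $y\in B_u$, then $\mu(B(X,\|X-y\|))\le u$. Proposition 2.1 gives $P(y\in B_u)\le\gamma u$. Multiply by $g(y)$ and integrate.

(iii) The map $u\mapsto r_u(x)$ is the quantile function of $\|X-x\|$. Given $X_1=x$, the distance $R_{1,k,n}$ therefore has the law of $r_U(x)$, where $U$ is the $k^{th}$ smallest of $n-1$ independent uniform variables. ∎

We shall also use the Beta moments, for $\beta>-k$:

$$c_n(\beta):=E(nU)^\beta=\frac{n^\beta\,\Gamma(n)\Gamma(k+\beta)}{\Gamma(n+\beta)\Gamma(k)}\longrightarrow\frac{\Gamma(k+\beta)}{\Gamma(k)} .\tag{1}$$

## 3 The asymptotic mean of the estimator $\widehat{HK}^{(n)}_\alpha$

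The tail condition for the mean is

$$E\|X\|^s<\infty\quad\text{for some } s>\frac{ap}{1-a}.\tag{M}$$

**Proposition 3.1**

Let $0<a<1$. Suppose that $\beta=-a$, or that $\beta=a$ and (M) holds. Then

$$\lim_{n\to\infty}ES_n(\beta)=\frac{\Gamma(k+\beta)}{\Gamma(k)}\,I_{1-\beta}.$$

**Proof**

We first show that the family $\{D_u^{-\beta}:0<u\le1/2\}$ is uniformly integrable.

*The case $\beta=-a$.* For $t\ge0$ put $\tau(t)=\int_{\{f>t\}}f^{1+a}$, so that $\tau(t)\to0$ as $t\to\infty$. Jensen's inequality gives $D_u^{1+a}\le\operatorname{vol}(B_u)^{-1}\int_{B_u}f^{1+a}$. Dividing by $D_u$, we obtain

$$D_u^a\le\frac1u\int_{B_u}f^{1+a}\le t^a+\frac1u\int_{B_u}f^{1+a}\mathbf 1_{\{f>t\}} .\tag{2}$$

By Proposition 2.2(ii), for all $u\in(0,1)$,

$$ED_u^a\le\gamma I_{1+a},\qquad E(D_u^a-t^a)^+\le\gamma\tau(t).\tag{3}$$

The second bound gives uniform integrability.

*The case $\beta=a$.* Choose $q>p$ with $qa/(1-a)\le s$, and $\rho\ge1$ with $\mu(B(0,\rho))\ge1/2$. Put $w(x)=\rho+\|x\|$. For $u\le1/2$ we have $r_u(X)\le w(X)$, so $w\le2w(X)$ on $B_u$. Therefore

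$$D_u^{-1}\le(2w(X))^q\cdot\frac1u\int_{B_u}w^{-q}.$$

By Hölder's inequality and Proposition 2.2(ii), for every event $\mathcal A$,

$$E[D_u^{-a}\mathbf 1_{\mathcal A}]\le\Big(\gamma\int w^{-q}\Big)^{a}\Big(E\big[(2w(X))^{qa/(1-a)}\mathbf 1_{\mathcal A}\big]\Big)^{1-a}.$$

The right side is finite, does not depend on $u$, and tends to $0$ with $P(\mathcal A)$. This again gives uniform integrability.

*Passage to the limit.* In both cases, $h(u)=ED_u^{-\beta}$ is bounded on $(0,1/2]$. By Proposition 2.2(i), it tends to $Ef(X)^{-\beta}=I_{1-\beta}$ as $u\to0$.

The function $h$ is also integrable on $(1/2,1)$. For $\beta=-a$ this follows from (3). For $\beta=a$, Proposition 2.2(iii) with $n=2$, $k=1$ gives $\int_0^1u^ah(u)\,du=\omega_p^aE\|X_1-X_2\|^{ap}<\infty$.

Finally, by Proposition 2.2(iii),

$$ES_n(\beta)=E[(nU)^\beta h(U)]=c_n(\beta)\int_0^1h(u)\,b_n(u)\,du,$$

where $b_n$ is the $\mathrm{Beta}(k+\beta,n-k)$ density. Its mean tends to $0$, and it is uniformly $O(n^{k+\beta}2^{-n})$ on $(1/2,1)$. The integral therefore tends to $I_{1-\beta}$, and (1) completes the proof. ∎

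**Theorem 3.2**

Let $0<|\alpha|<1$ and $k\ge1$. If $HK_\alpha(f)$ is finite and (M) holds, then $E\widehat{HK}^{(n)}_\alpha\to HK_\alpha(f)$.

**Proof**

Apply Proposition 3.1 with $\beta=a$ and with $\beta=-a$. ∎

## 4 The asymptotic variance of nearest neighbor averages

We use the Efron–Stein inequality in the following form [2, Theorem 3.1]. If $F$ is a square integrable function of independent variables $X_1,\dots,X_n$, and each $F_i$ is a square integrable function of the variables other than $X_i$, then $\operatorname{Var}F\le\sum_iE(F-F_i)^2$.

**Proposition 4.1**

Let $n\ge k+2$, let $\varphi\ge0$ be a Borel function, and put $Y_i=\max\{\varphi(V_{i,k}),\varphi(V_{i,k+1})\}$. If $EY_1^2<\infty$, then

$$\operatorname{Var}\Big[\frac1n\sum_{i=1}^n\varphi(V_{i,k})\Big]\le(1+k)(1+\gamma k)\,\frac{EY_1^2}{n}.$$

**Proof**

Let $F=\sum_i\varphi(V_{i,k})$, and let $F_j$ be the same sum computed from the sample with $X_j$ deleted. Let $N$ be the set of $i<n$ such that $X_n$ is one of the $k$ nearest neighbors of $X_i$. Deleting $X_n$ removes its own term, replaces $V_{i,k}$ by $V_{i,k+1}$ for $i\in N$, and changes nothing else. Thus

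$$|F-F_n|\le Y_n+\sum_{i\in N}Y_i .$$

For $i\in N$, the ball $B(X_i,\|X_i-X_n\|)$ contains at most $k$ of the points $X_1,\dots,X_{n-1}$. Proposition 2.1, applied to their counting measure, gives $|N|\le\gamma k$.

Since $Y_1$ is symmetric in $X_2,\dots,X_n$, we have $E[Y_1^2\mathbf 1_{\{1\in N\}}]=\frac k{n-1}EY_1^2$. The Cauchy–Schwarz inequality now yields

$$E(F-F_n)^2\le(1+\gamma k)\,E\Big[Y_n^2+\sum_{i\in N}Y_i^2\Big]=(1+\gamma k)(1+k)EY_1^2 .$$

By symmetry and the Efron–Stein inequality, $\operatorname{Var}F\le nE(F-F_n)^2$. ∎

The condition for the variance is

$$E\|X\|^{2ap}<\infty\quad\text{and, if }k=1,\quad E\|X_1-X_2\|^{-2ap}<\infty.\tag{V}$$

**Proposition 4.2**

Let $0<a<1/2$, and let $T_n=AS_n(a)-A'S_n(-a)$ with constants $A,A'>0$. If (V) holds, then $\operatorname{Var}T_n\to0$. If (V) fails, then $ET_n^2=\infty$ for every $n>k$.

**Proof**

Assume (V). By Proposition 4.1 with $\varphi(v)=(nv)^{\pm a}$, it suffices to show that $E(nV_{1,k+1})^{2a}$ and $E(nV_{1,k})^{-2a}$ are $o(n)$.

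Since $R_{1,k+1,n}\le\max_{2\le j\le k+2}\|X_1-X_j\|$, the first expectation is $O(n^{2a})$.

If $k=1$, then $R_{1,1,n}^{-2ap}\le\sum_{j=2}^n\|X_1-X_j\|^{-2ap}$, so the second is $O(n^{1-2a})$.

If $k\ge2$, note that (2) gives $D_u^a\le t^a+\tau(t)/u$. By (3), $ED_u^{2a}\le\gamma I_{1+a}(t^a+\tau(t)/u)$. Proposition 2.2(iii) then gives

$$\frac1nE(nV_{1,k})^{-2a}\le\gamma I_{1+a}\Big[\frac{t^a\,c_n(-2a)}{n}+\tau(t)\,c_n(-1-2a)\Big].$$

Both sequences $c_n$ are bounded by (1), because $1+2a<k$. Let $n\to\infty$ and then $t\to\infty$.

For the converse, fix distinct values of $X_2,\dots,X_n$ and let $\|X_1\|\to\infty$. All distances stay bounded away from $0$, so $S_n(-a)$ stays bounded, while eventually $R_{1,k,n}\ge\|X_1\|/2$. Hence $T_n\ge c\|X_1\|^{ap}$ for some $c>0$ and all large $\|X_1\|$. By Tonelli's theorem, for $r=1,2$,

$$E\|X\|^{rap}=\infty\quad\Longrightarrow\quad E|T_n|^r=\infty .\tag{4}$$

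It remains to consider $k=1$, $E\|X\|^{2ap}<\infty$ and $E\|X_1-X_2\|^{-2ap}=\infty$. Then $S_n(a)$ is square integrable. But $S_n(-a)\ge n^{-1}(n\omega_p)^{-a}\|X_1-X_2\|^{-ap}$ is not, so neither is $T_n$. ∎

## 5 The consistency of the estimator $\widehat{HK}^{(n)}_\alpha$

**Theorem 5.1**

Let $0<|\alpha|<1/2$ and $k\ge1$, and let $HK_\alpha(f)$ be finite. The following are equivalent.

(a) $E\widehat{HK}^{(n)}_\alpha\to HK_\alpha(f)$ and $\operatorname{Var}\widehat{HK}^{(n)}_\alpha\to0$; that is, the estimator is consistent in mean square.

(b) $\widehat{HK}^{(n)}_\alpha$ has a finite second moment for at least one $n>k$.

(c) Condition (V) holds.

**Proof**

Clearly (a) implies (b), and (b) implies (c) by Proposition 4.2. Since $2ap>ap/(1-a)$, condition (V) implies (M). Hence (c) implies (a), by Theorem 3.2 and Proposition 4.2. ∎

This completes the proof of the main theorem. A truncation also gives $L^1$-consistency on the whole range of $\alpha$.

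**Theorem 5.2**

Let $0<|\alpha|<1$ and $k\ge1$. If $HK_\alpha(f)$ is finite and (M) holds, then $E\big|\widehat{HK}^{(n)}_\alpha-HK_\alpha(f)\big|\to0$.

**Proof**

Let $\beta=\pm a$ and $Z_n=(nV_{1,k})^\beta$. The variable $nU$ converges in law to a $\mathrm{Gamma}(k,1)$ variable $G$, which we take independent of $X$. By Proposition 2.2(i) and (iii), $Z_n$ converges in law to $Z=(G/f(X))^\beta$.

Proposition 3.1 says that $EZ_n\to EZ<\infty$. Subtracting $E\min(Z_n,t)\to E\min(Z,t)$ gives $E(Z_n-t)^+\to E(Z-t)^+$. Proposition 4.1 with $\varphi(v)=\min\{(nv)^\beta,t\}$ shows that the truncated average has variance $O(1/n)$. Hence

$$\limsup_{n\to\infty}E|S_n(\beta)-ES_n(\beta)|\le2E(Z-t)^+ .$$

Let $t\to\infty$ and apply Theorem 3.2. ∎

The threshold in (M) cannot be lowered. For every $0<r<ap/(1-a)$, Theorem 2.4 of [13] provides a bounded density with $I_{1-a}<\infty$, finite moments of all positive orders below $r$, and $\limsup ES_n(a)=\infty$. Since $ES_n(-a)$ converges, the estimator is then not asymptotically unbiased. This fact is not used in the proofs.

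## 6 The plug-in estimator $\widehat{GK}^{(n)}_\alpha$

The plug-in estimator of [5] is

$$\widehat{GK}^{(n)}_\alpha=\frac1n\sum_{i=1}^n\ln^K_\alpha\frac{nV_{i,k}}k=\frac{k^{-a}S_n(a)-k^aS_n(-a)}{2a}.$$

Under (M), Proposition 3.1 gives the corrected form of [5, Theorem 3.3]:

$$\lim_{n\to\infty}E\widehat{GK}^{(n)}_\alpha=\frac{k^{-a}\Gamma(k+a)I_{1-a}-k^a\Gamma(k-a)I_{1+a}}{2a\,\Gamma(k)} .\tag{5}$$

The expression proposed in [5, Theorem 4.1] is

$$\widetilde H_n=\frac{\Gamma(k)}{k^{\alpha/2}\Gamma(k-\alpha)}\widehat{GK}^{(n)}_{\alpha/2}-\Big(\frac{k^{3\alpha/2}\Gamma(k+\alpha)}{2\alpha\,\Gamma(k-\alpha)}+\frac{k^{\alpha/2}}{2\alpha}\Big)Ef(X)^{-\alpha}.$$

The following two densities satisfy the hypotheses of [5] and show why the corrections are needed.

*The normalization.* Let $f$ be uniform on $[0,1]^p$, with $k=1$ and $0<\alpha<1/2$. Then $HK_\alpha(f)=0$. By (5),

$$E\widehat{GK}^{(n)}_{\alpha/2}\to\frac{\Gamma(1+\alpha/2)-\Gamma(1-\alpha/2)}{\alpha}<0.$$

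The term subtracted in $\widetilde H_n$ is positive, so $E\widetilde H_n$ has a strictly negative limit.

*The tail condition.* Adapting an example from [6], let $f$ be the indicator of the union of the cubes $(2^{2^j},0,\dots,0)+[0,2^{-j/p}]^p$, $j\ge1$. Then $f(X)=1$ almost surely, but $E\|X\|^s=\infty$ for every $s>0$. The proof of (4) applies to every $a\in(0,1)$. It shows that none of $\widetilde H_n$, $\widehat{GK}^{(n)}_\alpha$ and $\widehat{HK}^{(n)}_\alpha$ is integrable, for any $n>k$.

We can also say exactly when the variance assertion of [5, Theorem 6.2] holds for $\widetilde H_n$ itself.

**Theorem 6.1**

Let $0<|\alpha|<1$ and $k\ge1$, and let $HK_\alpha(f)$ be finite. Then $\operatorname{Var}\widetilde H_n\to0$ if and only if $E\|X\|^{|\alpha|p}<\infty$.

**Proof**

Apply Proposition 4.2 to $\widehat{GK}^{(n)}_{\alpha/2}$, with $a/2$ in place of $a$. This is allowed because $f^{1\pm a/2}\le f+f^{1\pm a}$. The second part of (V) holds automatically: by (3) and Proposition 2.2(iii) with $n=2$, $k=1$,

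$$E\|X_1-X_2\|^{-ap}=\omega_p^a\int_0^1u^{-a}ED_u^a\,du\le\frac{\omega_p^a\,\gamma\, I_{1+a}}{1-a}<\infty .\qquad∎$$

## 7 Conclusions

One cone lemma, applied to the law of $X$ and to the counting measure of the sample, controls both the mean and the variance of the estimator. For finite entropy and $0<|\alpha|<1/2$, mean-square consistency holds exactly when the estimator has a finite second moment, which is equivalent to (V). For finite entropy and $0<|\alpha|<1$, asymptotic unbiasedness and $L^1$-consistency hold under (M). We do not treat the endpoint $s=ap/(1-a)$ in (M), or mean-square convergence for $|\alpha|\ge1/2$.
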